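\documentclass{article}
\usepackage{amsmath,amssymb,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newenvironment{proof}{\par\noindent\textit{Proof: }}{\hfill$\Box$\medskip}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}.}
\newcommand{\ptime}{\textsc{Ptime}}
\newcommand{\pspace}{\textsc{Pspace}}
\newcommand{\exptime}{\textsc{Exptime}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\QS}{Q^{S,E}}
\newcommand{\QH}{Q^{\#}}

\title{Maximality of Nested Regular Expressions\\ among MSO Tree Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nested regular expressions (NREs) have tree-shaped canonical graphs, and their containment problem is in PSPACE. We ask whether a richer language can have both properties. Let $Q$ be a binary graph query that is a possibly infinite union of tree-shaped conjunctive queries and is MSO-definable on trees. We show that if $Q$ is not equivalent to an NRE, then it is not definable in transitive closure logic. Moreover, after adding end markers and substituting fixed regular path queries for its letters, its containment in two-way regular path queries is EXPTIME-complete. Whether such a $Q$ is equivalent to an NRE is decidable.
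\end{abstract}

\section{Introduction}

Navigational languages for graph databases have grown one operator at a time. Regular path queries (RPQs) select the endpoints of paths whose labels match a regular expression. Inverse edges give 2RPQs, and existential tests give the nested regular expressions, or NREs \cite{PAG10}. Neither step makes containment harder: Reutter \cite{Reu13} showed that for NREs it is still in \pspace. His argument rests on the shape of the canonical graphs of an NRE. They are trees with a bounded number of levels of branching, the {\em $k$-branch semipaths}, and such trees can be coded as strings.

Is there a next step? Call a binary query {\em tree-like} if it is a possibly infinite union of conjunctive queries whose underlying graphs are trees. Call it an {\em MSO tree query} if it is also definable on trees in monadic second-order logic (MSO). This covers NREs, as well as NREs whose tests may call each other recursively. One might hope that some of these queries lie beyond NREs and still admit a \pspace\ containment test, by an argument other than Reutter's. We thus consider the following problem for each fixed query $Q$:

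\begin{center}
\fbox{\begin{tabular}{ll}
Problem: & {\sc Containment}$(Q)$\\
Input: & A 2RPQ $R$.\\
Question: & Is $Q\subseteq R$?
\end{tabular}}
\end{center}

We only use two elementary ways of combining $Q$ with RPQs. Let $S,E,0,1,\#$ be fresh letters, let $\QS=S\cdot Q\cdot E$, and let $\QH$ result from substituting $a\cdot(0+1)^*\cdot\#$ for each letter $a$ of $\QS$.

\begin{theorem}\label{thm-main}
Let $Q$ be an MSO tree query that is not equivalent to an NRE. Then:
\begin{enumerate}
\item {\sc Containment}$(\QH)$ is \exptime-complete;
\item deciding whether $\QS$ has an answer on a given graph is \ptime-complete; and
\item $Q$ is not definable in first-order logic with transitive closure operators of any arity.
\end{enumerate}
Furthermore, given an MSO formula that defines a tree-like query on trees, one can decide whether this query is equivalent to an NRE.
\end{theorem}

If $Q$ is an NRE then so is $\QH$, and {\sc Containment}$(\QH)$ is in \pspace\ by \cite{Reu13}. NREs are also definable in FO(TC$^1$), first-order logic with transitive closure of binary relations, which is a fragment of MSO. We obtain two characterizations.

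\begin{corollary}
Assume $\pspace\neq\exptime$. Let $\mathcal L$ be a class of MSO tree queries that is closed under concatenation with letters and substitution of RPQs for letters. If {\sc Containment}$(Q)$ is in \pspace\ for each $Q\in\mathcal L$, then each query in $\mathcal L$ is equivalent to an NRE.
\end{corollary}

\begin{corollary}
A binary query is equivalent to an NRE if and only if it is tree-like and definable in {\rm FO(TC$^1$)}.
\end{corollary}

For instance, every tree-like {\em regular query} in the sense of \cite{RRV17} is equivalent to an NRE.

The closest earlier result is due to Lutz and Sabellek \cite{LS19}. They show that ontology-mediated queries based on $\mathcal{EL}$ are either \ptime-hard or rewritable into linear Datalog, according to the pathwidth of their inclusion-minimal witnesses. Recursion in $\mathcal{EL}$ only follows edges forwards, and with inverses this criterion fails (Example \ref{ex-dfs}). Semantic acyclicity has also been studied for unions of conjunctive 2RPQs \cite{BRV16,FM22}.

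In constraint satisfaction, Carvalho, Dalmau and Krokhin \cite{CDK10} characterize, for each fixed bound on a parameter close to pathwidth, the structures that have an obstruction set of trees within that bound. Our main technical task is to determine when {\em some} bound exists. Obstructions of bounded pathwidth are known to exist under majority and near-unanimity polymorphisms \cite{DK08,BKW12}, and Larose and Tesson \cite{LT09} conjectured that they exist more generally. Such obstructions would not suffice here, since they may contain cycles, and unravelling the cycles destroys the bound. We need obstructions that are trees and have bounded branching at the same time.

\section{Preliminaries}

\subsection{Graph databases and queries}

{\bf Graph databases}. A {\em graph} over a finite alphabet $\Sigma$ is a finite set of nodes with a set of edges $(u,a,v)$, $a\in\Sigma$. We write $G\to H$ if there is a homomorphism from $G$ to $H$. A {\em tree} is a graph whose underlying undirected multigraph is connected and has no cycles, loops or parallel edges. A {\em pointed tree} $(T,s,t)$ has two distinguished nodes, possibly equal. It {\em maps to} $(G,u,v)$ if some homomorphism from $T$ to $G$ sends $s$ to $u$ and $t$ to $v$.

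A {\em query} $Q$ assigns a set $Q(G)$ of pairs of nodes to each graph $G$. We write $Q\subseteq Q'$ if $Q(G)\subseteq Q'(G)$ for all $G$. A {\em witness} for $(G,u,v)$ is a pointed tree $(T,s,t)$ that maps to it and satisfies $(s,t)\in Q(T)$. The query is {\em tree-like} if $(u,v)\in Q(G)$ holds exactly when $(G,u,v)$ has a witness. Tree-like queries are preserved by homomorphisms. An {\em MSO tree query} is a tree-like query that agrees on trees with some MSO formula $\varphi(x,y)$.

Let $\Sigma'=\Sigma\cup\{S,E\}$. Then $\QS(G)$ consists of the pairs $(u',v')$ for which $G$ has edges $(u',S,u)$ and $(v,E,v')$ such that $(u,v)$ is an answer to $Q$ on the $\Sigma$-edges of $G$. Further, $\QH(G)=\QS(G^\sigma)$, where $G^\sigma$ has the nodes of $G$, and has an edge $(u,a,v)$, $a\in\Sigma'$, whenever $G$ has a path from $u$ to $v$ with label in $a(0+1)^*\#$.

\head{Nested regular expressions} NREs are given by the grammar
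\[
R \;:=\; \emptyset \mid \varepsilon \mid a \mid a^- \mid R\cdot R \mid R+R \mid R^* \mid [R] \qquad (a\in\Sigma).
\]
They denote the empty relation, the identity, the $a$-edges, their inverses, composition, union, reflexive transitive closure, and $\{(u,u)\mid (u,v)\in R(G)\text{ for some }v\}$. The 2RPQs are the NREs without $[\,\cdot\,]$, and RPQs also omit inverses.

\begin{example}\label{ex-dfs}
Let $T_n$ be the complete binary tree of height $n$, with $a$-edges to left children, $b$-edges to right children, and a $c$-edge from each leaf to a fresh node. Let $X$ be the least set containing all nodes with an outgoing $c$-edge, and all nodes with both an $a$-successor and a $b$-successor in $X$. Then $\{(u,u)\mid u\in X\}$ is an MSO tree query. Now consider the 2RPQ
\[
a^*cc^-(b^-)^*\cdot\big(a^-b\,a^*cc^-(b^-)^*\big)^*,
\]
which performs a depth-first traversal of $T_n$. Both queries select the pair (root, root) in $T_n$, and neither does so in a proper subtree. Thus inclusion-minimal witnesses may have unbounded branching even for a 2RPQ.
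\end{example}

\head{Trees of bounded branching} For pointed trees, $T\cdot T'$ glues the second node of $T$ to the first node of $T'$, and is pointed at the first node of $T$ and the second node of $T'$. Also $[(T,s,t)]=(T,s,s)$. We regard $\varepsilon$, $a$ and $a^-$ as pointed trees with at most one edge. Let $\T_1$ consist of all products of letters and inverses. Let $\T_{k+1}$ consist of all products of letters, inverses and trees $[T]$ with $T\in\T_k$. The trees in $\T_k$ play the role of the $k$-branch semipaths of \cite{Reu13}.

We use the composition theorem for MSO (see \cite{CE12}). For each formula $\varphi(x,y)$ there is an equivalence of finite index on pointed trees that is compatible with $\cdot$ and $[\,\cdot\,]$, and such that the truth of $\varphi(s,t)$ depends only on the class of $(T,s,t)$. The classes and the operations on them can be computed from $\varphi$.

\begin{lemma}\label{lem-nre}
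Let $Q$ be an MSO tree query. If there is a $k$ such that every answer to $Q$ has a witness in $\T_k$, then $Q$ is equivalent to an NRE.
\end{lemma}

\begin{proof}
By induction on $j$ we build, for each class $c$, an NRE $R_{j,c}$ that selects the pairs to which some tree of $c\cap\T_j$ maps. The classes form a finite monoid under $\cdot$. Hence the words with product $c$ form a regular language over the symbols $a$, $a^-$ and, if $j>1$, $[c']$ for each class $c'$. Take a regular expression for this language and replace each $[c']$ by $[R_{j-1,c'}]$. Then $Q$ is the union of the $R_{k,c}$ over the classes $c$ that satisfy its formula.
\end{proof}

\subsection{The dual of a query}

From now on, fix an MSO tree query $Q$. Then $\QS$ is also an MSO tree query: it has the witnesses $S\cdot T\cdot E$, and on trees it is defined by relativizing the formula of $Q$ to a connected component of $\Sigma$-edges. The next lemma is an instance of the known duality for regular families of trees \cite{EPTT17}.

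\begin{lemma}\label{lem-dual}
One can compute a graph $B$ over $\Sigma'$ such that, for all $G$, we have $G\to B$ if and only if $\QS(G)=\emptyset$.
\end{lemma}

\begin{proof}
Consider the classes for the sentence stating that $\QS$ has an answer, and call a class {\em accepting} if it satisfies this sentence. The nodes of $B$ are the sets of classes that contain the class of $\varepsilon$, are closed under $\cdot$, and contain no accepting class. There is an edge $(X,a,Y)$ if $[a\cdot y]\in X$ for all $y\in Y$ and $[a^-\cdot x]\in Y$ for all $x\in X$.

If $\QS(G)=\emptyset$, send each node $v$ to the set of classes of the trees $(T,s,s)$ that map to $(G,v,v)$. This is a homomorphism to $B$. Conversely, let $h$ be a homomorphism from $G$ to $B$. Each $(T,s,s)$ is a product of trees $[a\cdot T']$ and $[a^-\cdot T']$, where $T'$ is smaller and again has equal distinguished nodes. By induction, if $(T,s,s)$ maps to $(G,v,v)$ then its class is in $h(v)$. So no tree on which $\QS$ has an answer maps to $G$.
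\end{proof}

We replace $B$ by its core, so that all its endomorphisms are automorphisms. A {\em polymorphism} is a homomorphism $g:B^n\to B$, and it is {\em idempotent} if $g(x,\dots,x)=x$. Let $\Pol$ be the set of idempotent polymorphisms of $B$.

As $\QS$ is tree-like, $B$ has {\em tree duality}: $G\to B$ holds as soon as every tree that maps to $G$ maps to $B$. We need two known consequences of tree duality \cite{FV98,DP99}. First, $G\to B$ can be decided in polynomial time. Second, there is a map $f$ from nonempty sets of nodes of $B$ to nodes of $B$ such that $f_n(x_1,\dots,x_n)=f(\{x_1,\dots,x_n\})$ is a polymorphism for every $n$. After composing $f$ with the inverse of $f_1$, we have $f_n\in\Pol$ for all $n$.

\section{Bounding the branching of trees}\label{sec-bound}

{\bf Problem Definition}. We want a condition under which every graph that does not map to $B$ has an obstruction that is a tree of bounded branching. To make an induction possible, we allow domains other than $B$ and constraints of any arity.

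An {\em algebra} is a finite nonempty set with an idempotent operation for each $g\in\Pol$, of the same arity as $g$, that satisfies all identities of the form
\[
g'(x_1,\dots,x_k)=g(x_{\pi(1)},\dots,x_{\pi(n)})\qquad (g,g'\in\Pol)
\]
that hold in $B$. Thus $B$ is an algebra, and so are subalgebras and finite products of algebras. If $A$ is an algebra and $e:A\to A$ satisfies $e\circ e=e$, then $e(A)$ with the operations $e\circ g$ is an algebra as well (cf.\ \cite{BOP18}). We call it a {\em retract} of $A$, and a {\em proper} one if $e(A)\neq A$. In each algebra the value $f_n(x_1,\dots,x_n)$ depends only on the set $X=\{x_1,\dots,x_n\}$, and we denote it by $f(X)$. An algebra on $\{0,1\}$ is {\em disjunctive} if each of its operations is the disjunction of a nonempty set of its arguments.

An {\em instance} $I$ has finitely many variables, each with an algebra as its domain, and finitely many constraints $(v_1,\dots,v_r;\rho)$. Here $r\geq1$, and $\rho$ is a subset of the product of the domains of $v_1,\dots,v_r$ that is closed under all operations. A {\em solution} is an assignment that satisfies all constraints. The {\em incidence graph} of $I$ has a vertex for each variable and each constraint, and an edge for each occurrence of a variable in a constraint.

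A {\em tree over $I$} is an instance whose incidence graph is a tree, together with a map from its variables to those of $I$ that preserves domains and constraints. Each of its variables is a {\em copy} of its image.

The empty forest has {\em depth} $0$. A forest has depth at most $k+1$ if deleting the vertices of a suitable path, possibly empty, from each component leaves a forest of depth at most $k$. So depth counts levels of branching, and paths have depth $1$. The depth of a tree over $I$ is that of its incidence graph. We call $I$ {\em $k$-consistent} if every tree over $I$ of depth at most $k$ has a solution. The goal of this section is the following.

\begin{proposition}\label{prop-bound}
Assume that there is no disjunctive algebra. For every finite set $\K$ of algebras that is closed under subalgebras, there is a $k\geq 1$ such that every $k$-consistent instance with domains in $\K$ has a solution.
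\end{proposition}

\subsection{Algebras and consistency}

We first extract a term from the assumption. Passing to a minimal idempotent map is an idea from tame congruence theory \cite{HM88}.

\begin{lemma}\label{lem-term}
Assume that there is no disjunctive algebra, and let $\K$ be a finite set of algebras, one of which has at least two elements. Then there is a term $m$ such that
\begin{enumerate}
\item all algebras in $\K$ satisfy $m(x,y,y)=m(y,x,y)=y$; and
\item some algebra in $\K$ has elements $b\neq b'$ with $m(b,b,b')=b$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $F$ be the set of terms in $x,y$, where two terms are identified if they agree in all members of $\K$. It is a subalgebra of a finite product of members of $\K$. Write $0$ for its element $y$, and note that $x\neq0$. Let $\C$ be the set of operations on $F$ of the form $(p_1,\dots,p_n)\mapsto t(p_1,\dots,p_n,0)$, with $t$ a term. It is closed under composition, contains the projections and the constant $0$, and each of its members sends $(0,\dots,0)$ to $0$.

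Choose a unary $e\in\C$ such that $e\circ e=e$ and $U=e(F)\neq\{0\}$, with $|U|$ minimal. The {\em local} operations are the restrictions to $U$ of the members of $\C$ that preserve $U$. They include the operations of the retract $U$. Let $M$ be the monoid of unary local operations.

Each $u\in M$ is either a permutation of $U$ or {\em nilpotent}, meaning that some power of it is constantly $0$. To see this, take a power $u'$ of $u$ with $u'\circ u'=u'$, and apply the minimality of $U$ to $u'\circ e$.

Write $Mp=\{u(p)\mid u\in M\}$, and choose $c\in U\setminus\{0\}$ with $|Mc|$ minimal. Suppose that $u$ is nilpotent and $u(c)\neq0$. Then $Mu(c)=Mc$, so $c=vu(c)$ for some $v\in M$. But $vu$ is not a permutation, so it is nilpotent and $c=0$, which is false. Therefore
\begin{equation}\label{eq-star}
u\in M\text{ is nilpotent if }u(c)=0,\text{ and is a permutation if }u(c)\neq0.
\end{equation}

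The {\em profile} of a binary local operation $d$ is $(d(c,0),d(0,c),d(c,c))$. We claim that the profile $(0,0,c)$ occurs. Assume that it does not.

Each entry of a profile is $u(c)$ for some $u\in M$. If it is nonzero, then by (\ref{eq-star}) we can turn it into $c$ by composing $d$ with $u^{-1}\in M$, which keeps zero entries zero. Moreover, if $d$ has profile $(c,0,0)$, then $d(p,d(p,q))$ has profile $(0,0,c)$. By symmetry it follows that {\em no profile has exactly one nonzero entry}.

Compute $f$ in the retract $U$, and let $w=f(\{0,c\})$. The profile of $f_2$ is $(w,w,c)$, so $w\neq0$. Define $\theta\in M$ by $\theta(p)=f(Mp)$. The local operation $f(Mp\cup\{q\})$ has profile $(\theta(c),w,\theta(c))$. Hence $\theta(c)\neq0$, and $\theta$ is a permutation. Every permutation $u\in M$ satisfies $Mu=M$, hence $\theta\circ u=\theta$, and so $u$ is the identity.

Thus $Mc=\{0,c\}$. All local operations then preserve $\{0,c\}$, and $f_2$ acts on this set as $\vee$, reading $c$ as $1$. No $d$ has profile $(c,c,0)$, since $d(p\vee q,q)$ would have profile $(c,0,0)$. The four remaining profiles all satisfy $d(c,c)=d(c,0)\vee d(0,c)$.

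For a local operation $g$ and a set $J$ of its positions, let $g[J]$ be its value with $c$ in the positions of $J$ and $0$ elsewhere. We have just shown that $g[J\cup J']=g[J]\vee g[J']$ for disjoint $J,J'$. So on $\{0,c\}$ the operation $g$ is the disjunction of the arguments $i$ with $g[\{i\}]=c$. The subalgebra $\{0,c\}$ of $U$ is therefore disjunctive. This contradiction proves the claim.

Let $d$ have profile $(0,0,c)$. Define $d_1(p,q)$ by applying the map $d(\cdot,q)$ to $p$ a total of $|U|$ times. By (\ref{eq-star}) we have $d_1(p,0)=0$ for all $p\in U$, and still $d_1(0,c)=0$ and $d_1(c,c)=c$. Define $d_2(p,q)$ by applying $d_1(p,\cdot)$ to $q$ a total of $|U|$ times. Then $d_2(p,0)=d_2(0,q)=0$ for all $p,q\in U$, and $d_2(c,c)=c$.

The operation $d_2(e(p),e(q))$ belongs to $\C$, so it equals $m(p,q,0)$ for a term $m$. In $F$ we have $m(x,y,y)=m(y,x,y)=y$, which is the first statement. We also have $m(c,c,y)=c\neq y$. Evaluating the terms $c$ and $y$ at a point where they differ gives the second.
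\end{proof}

\begin{lemma}\label{lem-depth}
\begin{enumerate}
\item Taking subgraphs and contracting edges do not increase the depth of a forest.
\item If deleting a subtree of depth at most $\ell$ from a tree leaves a forest of depth at most $k$, then the tree has depth at most $\ell+k$.
\item If a tree is partitioned into subtrees of depth at most $\ell$, and contracting them gives a tree of depth at most $k$, then the tree has depth at most $k(\ell+1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part 1 follows by induction, since a path meets a subtree in a path, and is sent to a path by a contraction. For part 2, delete the first path of the subtree. Each remaining component contains at most one component of what is left of the subtree, so induction on $\ell$ applies.

For part 3 use induction on $k$. Consider the parts that lie on the first path of the contracted tree, and delete a path containing the edges between consecutive ones. Each remaining component meets these parts in at most one subtree, which lies within a single part. By part 2 and the induction hypothesis, the component has depth at most $\ell+(k-1)(\ell+1)$.
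\end{proof}

A copy of $v$ in a tree over $I$ has a {\em value set}, consisting of its values in the solutions of that tree. Value sets are closed under all operations. Let $D_I(v)$ be the intersection of the value sets of all copies of $v$ in trees of depth at most $2$. If all these sets are nonempty, let $I^*$ be obtained from $I$ by restricting the domains and relations to them.

\begin{lemma}\label{lem-cons}
\begin{enumerate}
\item If $I$ is $(k+2)$-consistent and $k\geq1$, then $I^*$ is defined and $k$-consistent.
\item If every tree over $I$ has a solution, then so does $I$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each $D_I(v)$ is already the intersection of the value sets from finitely many trees. Given a tree over $I$ of depth at most $k$, glue these trees to every copy of $v$, for every $v$. The result has depth at most $k+2$ by Lemma \ref{lem-depth}, so it has a solution. This solution gives each original copy of $v$ a value in $D_I(v)$, which proves part 1.

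For part 2, let $Z(v)$ be the intersection of the value sets of all copies of $v$ in all trees. Gluing finitely many trees at a copy of $v$ shows that $Z(v)$ is itself a value set, so it is nonempty. Take a constraint $(v_1,\dots,v_r;\rho)$ and attach to its $i$-th position a tree with value set $Z(v_i)$, for each $i$. The result is a tree over $I$. By the minimality of $Z(v_i)$, the relation $\rho\cap\prod_i Z(v_i)$ therefore projects onto each $Z(v_i)$. Applying $f_n$ to its $n$ tuples gives $(f(Z(v_1)),\dots,f(Z(v_r)))\in\rho$. So $v\mapsto f(Z(v))$ is a solution.
\end{proof}

\subsection{Proof of Proposition \ref{prop-bound}}

As in \cite{BKW12}, we shrink the domains at the price of some consistency. We shrink them by retraction, an idea that goes back to Mar\'oti \cite{Mar11}.

The induction is on the multiset of sizes of the members of $\K$. Replacing an algebra by finitely many smaller ones decreases this multiset in the usual well-founded order. If all members have one element, then $k=2$ works, since a single constraint is a tree of depth at most $2$.

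Otherwise take $m$ from Lemma \ref{lem-term}. Among the members of $\K$ that have elements $b\neq b'$ with $m(b,b,b')=b$, let $A$ be one of maximal size, and fix such $b,b'\in A$. Then $A$ is not a proper subalgebra of any member of $\K$. Obtain $\K'$ from $\K$ by removing $A$ and adding all subalgebras of proper retracts of $A$. This set is finite and closed under subalgebras, so the induction hypothesis gives a number $k'$ for it. Put
\[
\ell=k'+2,\qquad k=k'(\ell+2)+2.
\]

Let $I$ be a $k$-consistent instance with domains in $\K$. Trees over $I$ are again $k$-consistent, so by Lemma \ref{lem-cons} we may assume that the incidence graph of $I$ is a tree. Call a variable $v$ {\em free} if the algebra $D_I(v)$ is $A$, and {\em bound} otherwise. Free variables have domain $A$, and $D_I(v)\in\K'$ for every bound $v$.

\head{Assigning the bound variables} We claim that there is an assignment $h$ to the bound variables with the following property:
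\begin{quote}
$(\dagger)$\quad every tree over $I$ of depth at most $\ell+1$ has a solution that gives each copy of each bound variable $v$ the value $h(v)$.
\end{quote}
Trees with no copies of bound variables have solutions by consistency. Let $T$ be a tree over $I^*$ of depth at most $\ell+1$, let $w_1,\dots,w_r$ ($r\geq 1$) be its copies of bound variables, and let $v_1,\dots,v_r$ be their images. Then $T$ defines a constraint $(v_1,\dots,v_r;\rho_T)$, where $\rho_T$ is the projection of its set of solutions to $w_1,\dots,w_r$. It suffices to satisfy all these constraints. As there are only finitely many assignments, it suffices to solve each instance $J$ formed by finitely many of them, with domains $D_I(v)$.

Consider a tree over $J$ of depth at most $k'$. In its incidence graph, replace each constraint by a fresh copy of the tree $T$ that defines it, attaching the $i$-th edge of the constraint to $w_i$. Then contract these edges. We obtain a tree over $I^*$, of depth at most $k'(\ell+2)$ by Lemma \ref{lem-depth}. It has a solution by Lemma \ref{lem-cons}, and this solves the given tree over $J$. So $J$ is $k'$-consistent with domains in $\K'$, and it has a solution. The claim follows.

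By $(\dagger)$, $h$ satisfies all constraints of $I$ that have no free variables. Let $I_h$ be the instance on the free variables obtained by substituting $h$ in the other constraints. Its relations are closed under the operations, because these are idempotent. A tree over $I_h$ becomes a tree over $I$ if we restore the bound positions as fresh leaves, which adds at most $1$ to its depth. Hence $I_h$ is $\ell$-consistent by $(\dagger)$. It remains to solve $I_h$.

\head{Collapsing the free variables} An {\em endomorphism} of $I_h$ is a family of maps $p_v:A\to A$, one for each free variable, that preserves the relation of each constraint when applied coordinatewise. We claim that if $D_{I_h}(z)=A$, then $I_h$ has an endomorphism with $p_z$ not injective.

Let $C_1,\dots,C_n$ be the constraints in the connected component of $z$ in $I_h$, and let $\rho_1,\dots,\rho_n$ be their original relations in $I$. The claim is trivial if $n=0$. Otherwise, for each $i$ we choose an assignment $r_i$ to the variables of the component, and tuples $\tau_{ij}\in\rho_j$ for $1\leq j\leq n$, such that
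\begin{itemize}
\item $r_i(z)=b$;
\item each $\tau_{ij}$ agrees with $r_i$ in the free positions of $C_j$; and
\item $\tau_{ii}$ agrees with $h$ in the bound positions of $C_i$.
\end{itemize}
To find them, note that the constraints on the path from $z$ to $C_i$, with all their variables, form a tree over $I_h$ of depth at most $2$. It has a solution with $z=b$, and this gives the tuples along the path. Now proceed outwards. The component is a tree, so each further constraint has exactly one free variable $v$ that is already assigned. Since $D_I(v)=A$, its value extends to a tuple of the original relation. This tuple need not agree with $h$.

Define terms $m_1(x_1,y)=x_1$ and $m_{i+1}(x_1,\dots,x_{i+1},y)=m(m_i(x_1,\dots,x_i,y),x_{i+1},y)$. In every member of $\K$, the term $m_n$ has value $y$ as soon as one of the $x_i$ equals $y$. Put
\[
p_v(y)=m_n(r_1(v),\dots,r_n(v),y)
\]
for $v$ in the component, and let $p_v$ be the identity elsewhere.

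Let $\tau\in\rho_j$ agree with $h$ in the bound positions. The tuple $m_n(\tau_{1j},\dots,\tau_{nj},\tau)$ belongs to $\rho_j$. In the free positions it is the image of $\tau$ under the maps $p_v$. In the bound positions $\tau_{jj}$ equals $\tau$, so there it agrees with $h$. Thus $p$ is an endomorphism. Finally, $p_z(b')=m_n(b,\dots,b,b')=b=p_z(b)$, which proves the claim.

Compose these endomorphisms over all $z$ with $D_{I_h}(z)=A$, and take a power $e$ of the composition with $e\circ e=e$. Then $e_z(A)\neq A$ for all these $z$. Let $I_e$ be the instance in which $v$ has the retract $e_v(A)$ as its domain, and each relation $\rho$ of $I_h$ is replaced by $e(\rho)=\rho\cap\prod_v e_v(A)$. This relation is closed under the operations of the retracts, since both the original operations and $e$ preserve $\rho$.

Applying $e$ to solutions of trees shows that $I_e$ is $\ell$-consistent. Also $D_{I_e}(v)\subseteq D_{I_h}(v)\cap e_v(A)$. So each $D_{I_e}(v)$ is either a subalgebra of a proper retract of $A$ or a proper subalgebra of $A$, and in both cases it belongs to $\K'$. By Lemma \ref{lem-cons}, $I_e^*$ is $k'$-consistent, so it has a solution. This is a solution of $I_h$, and together with $h$ it solves $I$. \hfill$\Box$

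\section{Maximality of NREs}

We now treat the case in which a disjunctive algebra exists, and then combine the two cases.

\head{Horn labellings} Let $w_1,\dots,w_7\in\{0,1\}^3$ be the triples other than $(1,1,0)$. For $i=1,2,3$, define the homomorphism $\iota_i:B^2\to B^7$ by $\iota_i(x_0,x_1)=(x_{w_1(i)},\dots,x_{w_7(i)})$. A {\em Horn labelling} is a set $W$ of binary members of $\Pol$ such that
\begin{itemize}
\item $W$ contains the projection onto $x_1$ but not the projection onto $x_0$; and
\item for each $7$-ary $g\in\Pol$, if $g\circ\iota_1$ and $g\circ\iota_2$ are in $W$, then so is $g\circ\iota_3$.
\end{itemize}

A disjunctive algebra yields a Horn labelling, namely the set of binary members of $\Pol$ that act on it as the projection onto $x_1$. Indeed, if $g$ acts as the disjunction over a set $J$ of positions, then $g\circ\iota_i$ is in this set exactly when $w_j(i)=1$ for all $j\in J$.

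\head{Coding Horn formulas as graphs} A {\em Horn formula} $\Phi$ has a finite set of atoms, including two distinct atoms $\top$ and $\bot$, and clauses $\alpha_1\wedge\alpha_2\to\alpha_3$. It is {\em satisfiable} if some assignment with $\top=1$ and $\bot=0$ satisfies all clauses. We use a standard kind of gadget (cf.\ \cite{LT09,BOP18}).

The graph $H_\Phi$ contains $B$. For each atom $\alpha$ define a map $\eta_\alpha$ from $B^2$ to the nodes of $H_\Phi$. Let $\eta_\top(x_0,x_1)=x_1$ and $\eta_\bot(x_0,x_1)=x_0$. For the other atoms let $\eta_\alpha(x,x)=x$, and let $\eta_\alpha(x_0,x_1)$ be a new node $(\alpha,x_0,x_1)$ if $x_0\neq x_1$.

For each clause $C$ of the form $\alpha_1\wedge\alpha_2\to\alpha_3$, define $\eta_C$ on $B^7$ by $\eta_C\circ\iota_i=\eta_{\alpha_i}$, and send each remaining tuple $\bar x$ to a new node $(C,\bar x)$. This is well defined. Any two coordinates of the triples $w_j$ take all four pairs of values, so the $\iota_i$ are injective and their images share only the constant tuples. The edges of $H_\Phi$ are those of $B$ and the images of the edges of $B^7$ under all the maps $\eta_C$.

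\begin{lemma}\label{lem-horn}
If there is a Horn labelling, then $\Phi$ is unsatisfiable if and only if $\QS(H_\Phi)\neq\emptyset$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem-dual}, we must show that $\Phi$ is satisfiable if and only if $H_\Phi\to B$. Let $\nu$ satisfy $\Phi$. Map $B$ identically, map $(\alpha,x_0,x_1)$ to $x_{\nu(\alpha)}$, and map $(C,\bar x)$ to the $j$-th entry of $\bar x$, where $w_j$ lists the values of the atoms of $C$. The composition of this map with each $\eta_C$ is a projection, so the map is a homomorphism.

Conversely, let $h$ be a homomorphism from $H_\Phi$ to $B$. Since $B$ is a core, we may assume that $h$ is the identity on $B$. Then each $h\circ\eta_C$ is in $\Pol$. Making $\alpha$ true exactly when $h\circ\eta_\alpha$ is in the Horn labelling satisfies $\Phi$.
\end{proof}

\subsection{Main Proof}

The proof of Theorem \ref{thm-main} consists of two implications.
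\begin{enumerate}
\item[(A)] If there is no Horn labelling, then $Q$ is equivalent to an NRE.
\item[(B)] If there is a Horn labelling, then statements 1--3 of the theorem hold.
\end{enumerate}
Statement 3 fails for NREs, so it follows that $Q$ is equivalent to an NRE exactly when there is no Horn labelling. This is a finite condition on the computable graph $B$, which gives decidability. We prove (A) first, and then the three parts of (B).

\head{Constructing an NRE} If there is no Horn labelling, then there is no disjunctive algebra. Let $k$ be given by Proposition \ref{prop-bound} for the set of subalgebras of $B$. A graph over $\Sigma'$ defines an instance with a variable of domain $B$ for each node and a constraint for each edge, whose solutions are its homomorphisms to $B$. So if a graph does not map to $B$, then some tree of depth at most $k$ maps to it and does not map to $B$. Here we contract edges to pass from the incidence graph to the tree itself.

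Let $(u,v)\in Q(G)$. Add edges $(u',S,u)$ and $(v,E,v')$ with fresh nodes $u',v'$. The new graph does not map to $B$, so some tree of depth at most $k$ on which $\QS$ has an answer maps to it. In this tree there is a component $T$ of $\Sigma$-edges and a pair $(s,t)\in Q(T)$, with an $S$-edge entering $s$ and an $E$-edge leaving $t$. These edges force $s$ to be sent to $u$ and $t$ to $v$. Hence $(T,s,t)$ is a witness for $(G,u,v)$ of depth at most $k$. By Lemma \ref{lem-nre}, it suffices to show that it belongs to $\T_{2k+1}$.

We first show, by induction on $k$, that for each tree $T$ of depth at most $k$ and each node $s$ there is a node $t'$ with $(T,s,t')\in\T_{2k}$. Let $P$ be a nonempty path whose deletion leaves depth at most $k-1$, and let $t'$ be an end of $P$. Deleting both $P$ and the path from $s$ to $t'$ leaves components of depth at most $k-1$. By induction each of them, with its attaching edge, is a factor $[T']$ with $T'\in\T_{2k-2}$. The part of $P$ that lies off the path from $s$ to $t'$, with its attaching edge and the components hanging from it, is then a factor $[T'']$ with $T''\in\T_{2k-1}$. So $(T,s,t')\in\T_{2k}$.

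Applying this to the subtrees that hang from the path between $s$ and $t$ gives $(T,s,t)\in\T_{2k+1}$. This proves (A).

\head{Evaluation} From now on assume that there is a Horn labelling. Unsatisfiability of Horn formulas is \ptime-complete, and $H_\Phi$ can be built in logarithmic space. So Lemma \ref{lem-horn} gives the lower bound in statement 2, and tree duality gives the upper bound.

The query $\QH$ can also be evaluated in polynomial time. To test a pair $(u',v')$, delete from $G^\sigma$ the $S$-edges that do not leave $u'$ and the $E$-edges that do not enter $v'$, and check that the result does not map to $B$.

\head{Containment} For the upper bound we use a template in the style of \cite{CGLV00}. Take an NFA for $R$ without $\varepsilon$-moves. Let $G_R$ have the sets of states as nodes, and an edge $(X,a,Y)$ if all $a$-transitions from $X$ lead into $Y$ and all $a^-$-transitions from $Y$ lead into $X$.

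If $X$ contains the initial state and $Y$ contains no final state, then $(X,Y)\notin R(G_R)$. Conversely, suppose that $(u,v)\in\QH(G)\setminus R(G)$. Send each node of $G$ to the set of states in which the NFA can reach it from $u$. This is a homomorphism to $G_R$, and it sends $(u,v)$ to such a pair $(X,Y)$. Hence $\QH\not\subseteq R$ if and only if such a pair belongs to $\QH(G_R)$, which can be checked in exponential time.

For the lower bound, recall that \exptime\ equals alternating polynomial space \cite{CKS81}. Fix an alternating polynomial-space machine for an \exptime-complete problem, in which each non-halting configuration has two successors. Given an input, let the atoms of $\Phi$ be $\top$, $\bot$ and the configurations within the space bound. Its clauses are
\begin{itemize}
\item $\top\wedge\top\to\alpha$ for each accepting $\alpha$;
\item $\alpha'\wedge\alpha''\to\alpha$ for each universal $\alpha$ with successors $\alpha',\alpha''$;
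\item $\alpha'\wedge\alpha'\to\alpha$ for each existential $\alpha$ and each successor $\alpha'$; and
\item $\alpha_0\wedge\alpha_0\to\bot$ for the initial configuration $\alpha_0$.
\end{itemize}
By Lemma \ref{lem-horn}, the machine accepts if and only if $\QS(H_\Phi)\neq\emptyset$.

Identify the nodes of $H_\Phi$ with their encodings as strings of $n$ bits, where $n$ is polynomial. The edge relation is in NP, as one can guess a clause and an edge of $B^7$. By the Cook--Levin theorem we can compute a number $N\geq 2n$ and, for each $a\in\Sigma'$, a 3-CNF $\psi_a$ in $N$ variables such that $(u,a,v)$ is an edge of $H_\Phi$ exactly when $uvw$ satisfies $\psi_a$ for some $w\in\{0,1\}^{N-2n}$.

Write $\beta=(0+1)$, and write $X^-$ for the converse of a 2RPQ $X$. For $1\leq i\leq n$ and $\delta\in\{0,1\}$, let
\[
X_{i,\delta}\;=\;\sum_{a\in\Sigma'}a\,\beta^{i-1}\delta\;+\;\#^-(\beta^-)^{N-n-i}\delta^-.
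\]
From the start of a path labelled $a\,uvw\,\#$, this expression checks that bit $i$ of $u$ is $\delta$. From the end of the path it does the same for $v$. Let $\mathit{Err}$ be the union of the following expressions, for all $a\in\Sigma'$:
\begin{enumerate}
\item $a\beta^i\#$ for $i<N$, and $a\beta^{N+1}$;
\item for each clause of $\psi_a$, the letter $a$ followed by an expression for the $N$-bit strings that falsify it; and
\item $X_{i,0}^-\cdot X_{i,1}$ for $1\leq i\leq n$.
\end{enumerate}
Let $R=\Lambda^*\cdot\mathit{Err}\cdot\Lambda^*$, where $\Lambda$ is the union of all letters and their inverses. This 2RPQ can be built in polynomial time. We claim that $\QS(H_\Phi)\neq\emptyset$ if and only if $\QH\not\subseteq R$.

Assume first that $\QS(H_\Phi)\neq\emptyset$. Replace each edge $(u,a,v)$ of $H_\Phi$ by a fresh path labelled $a\,uvw\,\#$, where $uvw$ satisfies $\psi_a$. On the resulting graph $\QH$ has an answer. On the other hand $\mathit{Err}$ has none: for item 3, note that $X_{i,\delta}$ can only start at an original node whose $i$-th bit is $\delta$. So $\QH\not\subseteq R$.

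Now let $(u,v)\in\QH(G)\setminus R(G)$. Take a witness $(T,s,t)$ for the answer $(u,v)$ to $\QS$ on $G^\sigma$. It has at least one edge. Replace each edge of $T$ by a path with the label that justifies its image in $G^\sigma$. The resulting pointed tree maps to $(G,u,v)$ and is connected, so $\mathit{Err}$ has no answer on it. By item 1, each new path carries $N$ bits, and so assigns an $n$-bit string to each of its ends. By item 3, all paths that meet at a node of $T$ assign it the same string. By item 2, these strings define a homomorphism from $T$ to $H_\Phi$. Thus $\QS(H_\Phi)\neq\emptyset$.

Since \exptime\ is closed under complement, statement 1 follows.

\head{Transitive closure logic} Suppose that $Q$ is definable in transitive closure logic. View $\Phi$ as a structure with a ternary relation and two distinct constants. Then $H_\Phi$ is obtained from $\Phi$ by a first-order interpretation, so by Lemma \ref{lem-horn} unsatisfiability of Horn formulas is definable as well. Expanding transitive closures by repeated squaring, we get a fixed $k$ such that unsatisfiability of formulas with $n$ atoms is expressed by a first-order sentence with $k$ variables and quantifier rank $O(\log n)$. That this is impossible goes back to Immerman \cite{Imm81}. We give a short proof with parity constraints (cf.\ \cite{BN16}).

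Let $K=k+1$. Since free groups are residually finite, there is a finite group $\Gamma$ with elements $\gamma_1,\gamma_2$ such that no nonempty reduced word in them of length at most $4K$ equals $1$. Take variables $x_{i,\gamma}$ for $0\leq i\leq L$ and $\gamma\in\Gamma$, call $i$ the {\em layer} of $x_{i,\gamma}$, and consider the equations
\[
x_{i,\gamma}+x_{i-1,\gamma\gamma_1}+x_{i-1,\gamma\gamma_2}=0\pmod 2\qquad(1\leq i\leq L,\ \gamma\in\Gamma).
\]

Put $\gamma_0=1$. A cycle through $j$ equations in the incidence graph gives a relation $\gamma_{s_1}\gamma_{s_2}^{-1}\cdots\gamma_{s_{2j-1}}\gamma_{s_{2j}}^{-1}=1$ in which consecutive indices differ. Deleting the letters $\gamma_0$ leaves a nonempty reduced word, so $j>2K$. Hence any $j$ equations with $1\leq j\leq2K$ form a forest. This forest has more than $j$ leaves, so the sum of the equations involves more than $j$ variables.

Call an assignment $\mu$ to at most $K$ variables {\em good} if it satisfies every sum of at most $K$ equations that involves only variables in its domain. Restrictions of good assignments are good.

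A good $\mu$ on fewer than $K$ variables has a good extension to any further variable $x$. If no sum of at most $K$ equations determines $x$ from $\mu$, set $x=0$. Otherwise use such a sum. Any two such sums give the same value: their sum involves only the domain of $\mu$, so after cancelling repeated equations it consists of fewer than $K$ equations, and $\mu$ satisfies it. If $x$ receives the value $1$, then the connected part of the sum that contains $x$ also contains a variable to which $\mu$ gives the value $1$. That variable is at most $K$ layers away from $x$.

For $\epsilon\in\{0,1\}$, let $\Phi_\epsilon$ have the atoms $\top$, $\bot$ and $(x,\delta)$, for each variable $x$ and bit $\delta$. Its clauses are
\begin{itemize}
\item $(x',\delta')\wedge(x'',\delta'')\to(x,\delta'+\delta'')$ for each equation $x+x'+x''=0$, written in the order above, and all bits $\delta',\delta''$;
\item $\top\wedge\top\to(x_{0,\gamma},0)$ for each $\gamma$; and
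\item $(x_{L,1},\epsilon)\wedge(x_{L,1},\epsilon)\to\bot$.
\end{itemize}
Then $\Phi_0$ is unsatisfiable, $\Phi_1$ is satisfiable, and both have $O(L)$ atoms.

In the $k$-pebble game on these structures, Duplicator maintains a good assignment $\mu$ on $x_{L,1}$ and the variables of the pebbled atoms, with $\mu(x_{L,1})=1$. She restricts $\mu$ when a pebble is lifted, and extends it as above when the pebble is placed. She matches $(x,\delta)$ with $(x,\delta+\mu(x))$, and matches $\top$ and $\bot$ with themselves. This is a partial isomorphism as long as no variable of layer $0$ has value $1$, and that cannot happen in fewer than $L/K$ rounds. So no sentence with $k$ variables and quantifier rank below $L/K$ distinguishes $\Phi_0$ from $\Phi_1$. For large $L$ this is a contradiction. This proves statement 3, and with it Theorem \ref{thm-main}. \hfill$\Box$

\end{document}
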